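# The Sharp Condition for the Residual Rate 1/N for Asymptotically Nonexpansive Mappings in Hilbert Spaces, with Bounds for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ have a fixed point and satisfy $\|T^nx-T^ny\|\le(1+\mu_n)\|x-y\|+\xi_n$, where $\{\mu_n\}$ and $\{\xi_n\}$ are nonincreasing. We study how small a deterministic method can make $\|z-Tz\|$ with $N$ evaluations of $T$. In the Hilbert space $\ell_2$, the worst-case rate $O(1/N)$ of the nonexpansive theory is attainable if and only if $\mu_n=O(\log\log n/\log n)$ and $\xi_n=O(1/n)$. For uniformly $(1+\mu)$-Lipschitzian mappings of $\ell_2$ with small $\mu$, the best exponent is $1-\Theta(\mu/\log(1/\mu))$. In a uniformly convex Banach space, one method gives the rate $N^{-1+o(1)}$ for every asymptotically nonexpansive mapping with a fixed point. The split common fixed point problem in Hilbert spaces is much harder: when $\mu_n+\xi_n$ has order $(\log n)^{-a}$, its optimal worst-case residual has order $(\log N)^{-a/2}$.

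**Mathematics Subject Classifications:** 47H09, 47J25, 65Y20

**Keywords:** Asymptotically nonexpansive mapping; intermediate sense; split common fixed point problem; optimal rate

## 1 Introduction and Preliminaries

Given self-mappings $S$ and $T$ of real Hilbert spaces $H_1$ and $H_2$, and a bounded linear operator $A:H_1\to H_2$, the split common fixed point problem (*SCFP*) of Censor and Segal [1] asks for a point $q$ with

$$q\in F(S),\qquad Aq\in F(T).\tag{1.1}$$

Here $F(\cdot)$ denotes the fixed point set. Moudafi [2] treated quasi-nonexpansive mappings. Ma and Zhao [3] considered asymptotically quasi-nonexpansive mappings in the intermediate sense and the iteration

$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n,$$

which reduces to that of Schu [4] when $A=0$. Their convergence theorem, like Schu's, assumes that the errors in nonexpansiveness are summable.

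Let $C$ be a convex subset of a Banach space. We consider mappings $T:C\to C$ such that

$$\|T^nx-T^ny\|\le(1+\mu_n)\|x-y\|+\xi_n,\qquad x,y\in C,\ n\ge1.\tag{1.2}$$

Unless stated otherwise, both sequences are nonnegative and nonincreasing. The following cases are classical.

1. If $\xi_n=0$ and $\mu_n\to0$, then $T$ is *asymptotically nonexpansive* [5].
2. If $\mu_n=0$, $\xi_n\to0$ and $T$ is continuous, then $T$ is *asymptotically nonexpansive in the intermediate sense* [6].
3. If $\xi_n=0$ and $\mu_n=\mu$, then $T$ is *uniformly $(1+\mu)$-Lipschitzian* [7].

The *quasi* form of (1.2) requires the inequality only for $y\in F(T)$.

Behind [3] and the related literature lies the question of how far a mapping may depart from nonexpansiveness before its fixed points become harder to approximate. For nonexpansive mappings, Halpern's iteration gives $\|z-Tz\|=O(1/N)$ after $N$ evaluations [8,9], and this is optimal [10]. Diakonikolas [11] allows a controlled expansion of $T$ itself, whereas (1.2) allows any finite number of powers to be very expansive. For summable $\mu_n$ and $\xi_n=0$, Kohlenbach and Leuştean [12] showed that Schu's iteration in a Hilbert space reaches residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps. Step $n$ costs $n$ evaluations, so this guarantee is $O(N^{-1/4})$. We know of no earlier polynomial rate valid for all asymptotically nonexpansive mappings.

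In this paper we find the exact condition on (1.2) under which the rate $1/N$ survives in $\ell_2$. It is far weaker than summability. We also show that the result does not extend to the *SCFP* or to the quasi form of (1.2).

Our algorithm uses an idea from nonlinear ergodic theory [13,14]: far along an orbit, the powers of $T$ almost preserve means. Repeated recentering of orbits goes back to [7]. The new device is to compress a closed chain of orbit segments while almost preserving its average jump per unit time. The geometry of our main lower bound was suggested by Tukia's snowflake construction [15] and by bi-Lipschitz embeddings of Grushin planes [16].

A *method with $N$ evaluations* is a deterministic rule that evaluates the mapping at no more than $N$ adaptively chosen points and then returns a point $z$. For given sequences $\{\mu_n\}$ and $\{\xi_n\}$, put

$$r_N=\inf_{\text{methods}}\ \sup_T\ \|z-Tz\|.\tag{1.3}$$

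The supremum is over all continuous $T:\ell_2\to\ell_2$ that satisfy (1.2) and have a fixed point in the closed unit ball $\mathbb B$. We write $P_{\mathbb B}$ for the metric projection onto $\mathbb B$, and

$$\varphi(\mu)=\mu/\log(1/\mu),\qquad 0<\mu<1.$$

The letters $c$ and $K$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

The first lemma is an averaged form of a theorem of Bruck [14], and its proof follows his.

**Lemma 1.1.** Let $X$ be a uniformly convex Banach space and $\eta>0$. There is $\kappa>0$ with the following property. Let $G\subset X$ be convex with diameter at most $3$, and let $w,w'$ be independent, identically distributed random points of $G$ taking finitely many values. Suppose that $U:G\to X$ satisfies

$$\|Uu-Uv\|\le\|u-v\|+\kappa\quad(u,v\in G),\qquad \mathbb E\|w-w'\|^2-\mathbb E\|Uw-Uw'\|^2\le\kappa.$$

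Then $\|U(\mathbb Ew)-\mathbb EUw\|\le\eta$.

**Proof.** Suppose there is a sequence of counterexamples with $\kappa\to0$. For $\kappa\le1$, the variable $\|w-w'\|^2-\|Uw-Uw'\|^2$ is at least $-7\kappa$ and has mean at most $\kappa$. It therefore tends to zero in probability.

The space $X$ has Rademacher type greater than one [17]. Hence there is a fixed $r$ such that the means of $r$ independent copies of $w$ and of $Uw$ have expected errors at most $\eta/16$. By Markov's inequality we can choose $w_1,\dots,w_r$ for which both errors are at most $\eta/4$ and

$$\|Uw_i-Uw_j\|=\|w_i-w_j\|+o(1)\quad\text{for all }i,j.\tag{1.4}$$

We show by induction on $r$ that (1.4) implies $U(\frac1r\sum w_i)-\frac1r\sum Uw_i\to0$. The case $r=1$ is trivial. For $i<r$, put $v_i=(1-\frac1r)w_i+\frac1rw_r$. Up to $o(1)$, the distances from $Uv_i$ to $Uw_i$ and to $Uw_r$ are at most $\frac1r$ and $1-\frac1r$ times $\|Uw_i-Uw_r\|$. Uniform convexity gives

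$$Uv_i=(1-\tfrac1r)Uw_i+\tfrac1rUw_r+o(1).$$

Thus $v_1,\dots,v_{r-1}$ satisfy (1.4). They have the same mean as $w_1,\dots,w_r$, which completes the induction.

It follows that $\|U(\mathbb Ew)-\mathbb EUw\|\le\eta/2+o(1)$, a contradiction. ∎

The next lemma is the standard resisting oracle argument; compare [10].

**Lemma 1.2.** Let $\lambda=1-1/(2N)$. For every method with $N$ evaluations on $\ell_2$, there is a $\lambda$-contraction $U$ with fixed point $q$, $\|q\|=1$, such that all evaluation points and the output are at distance at least $1/2$ from $q$. In particular, the output $z$ satisfies $\|z-Uz\|\ge1/(4N)$.

**Proof.** We may assume that exactly $N$ points $a_1,\dots,a_N$ are evaluated. Call the output $a_{N+1}$. For an orthonormal sequence $\{v_j\}$, put

$$Ux=\sqrt{1-\lambda^2}\,v_1+\lambda\sum_{j\ge1}\langle x,v_j\rangle v_{j+1},\qquad q=\sqrt{1-\lambda^2}\sum_{j\ge1}\lambda^{j-1}v_j.$$

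If $v_j\perp a_i$ for all $j\ge i$, then $Ua_i$ depends only on $a_i,v_1,\dots,v_i$. So we can arrange this orthogonality by choosing $v_i$ after $a_i$ is known. Then $\|a_i-q\|\ge\lambda^{i-1}\ge\lambda^N\ge1/2$. Finally, $\|z-Uz\|\ge(1-\lambda)\|z-q\|$. ∎

We also need four known results. A Hadamard space is a complete CAT(0) space.

**Lemma 1.3.**

(a) [18] For some $\rho\ge1$ there is a $\rho$-Lipschitz retraction $R$ of $\ell_2$ onto its unit sphere.

(b) [19] If $f:[1,\infty)\to(0,\infty)$ is continuous and convex, then $\ell_2\times[1,\infty)$, with the length metric given by $f(h)^2\|dx\|^2+dh^2$, is a Hadamard space.

(c) [20] A Lipschitz mapping from a subset of a Hilbert space into a Hadamard space extends to the whole Hilbert space with the same constant.

(d) [21] There is a mapping $G$ from $\ell_2$ into a separable Hilbert space with $\langle G(x),G(x')\rangle=e^{-\|x-x'\|^2}$.

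## 2 Main Results

A *loop with step $m$* is a list $u_0,\dots,u_{h-1}$ of points of $C$, with the convention $u_h=u_0$. Its *size* is the least $d$ such that

$$\frac1h\sum_{a=0}^{h-1}\|T^mu_a-u_{a+1}\|\le d,\qquad \operatorname{diam}\{T^lu_a:0\le a<h,\ 0\le l\le m\}\le2d.\tag{2.1}$$

**Compression.** Let $m=Ms$, where $M\ge2$ and $s\ge1$ are integers. Fix integers $Q\ge1600M^2$ and $p\ge s$, and put $\Lambda=2Qp$. Let $\mathcal C_i$ be the family of the $hm$ points $T^{i+l}u_a$ with $0\le a<h$ and $0\le l<m$. Writing $\operatorname{av}$ for the average, put

$$b_i=\operatorname{av}_{w\in\mathcal C_i}w,\qquad V_i=\tfrac12\operatorname{av}_{w,w'\in\mathcal C_i}\|w-w'\|^2.$$

Choose $t\in\{\Lambda,2\Lambda,\dots,Q\Lambda\}$ minimizing $V_t-V_{t+\Lambda}$, and let $i_0=t+p+Qs$. The compressed loop has step $s$ and consists of the points

$$u'_a=T^{p+as}\,b_{i_0-as},\qquad 0\le a<Q.\tag{2.2}$$

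This requires at most $h((Q+1)\Lambda+m)+Q(p+Qs)\le5hQ^2p$ evaluations.

**Algorithm.** Take an integer $\gamma\ge1600$ and positive integers $k_1,\dots,k_J$ with

$$k_1=k_J=1,\qquad |k_{j+1}-k_j|\le1.\tag{2.3}$$

Put $s_0=1$ and

$$M_j=2^{k_j},\quad Q_j=\gamma M_j^2,\quad s_j=M_1\cdots M_j,\quad L=s_J,\quad p_j=\max\Big\{s_{j-1},\Big\lceil \frac{L}{j^2M_j^6}\Big\rceil\Big\}.$$

Start from the one-point loop $T^Lx_0$ with step $L$. For $j=J,J-1,\dots,1$, compress the current loop with the parameters $M_j,Q_j,p_j$. Return the first point $z$ of the last loop.

**Theorem 2.1.** Let $C$ be a convex subset of a Banach space $X$, and let $T:C\to C$ satisfy (1.2), where $\xi_n\le B\xi_{2n}$ for some $B\ge1$ and all $n$. Suppose that $T$ has a fixed point within distance $D$ of $x_0\in C$.

(I) Let $X$ be a Hilbert space, let $N\ge K$, and let $\mu\in(0,10^{-4}]$ satisfy $\mu\ge\mu_{\lceil\sqrt N\rceil}$. With parameters depending only on $N$ and $\mu$, the algorithm uses at most $N$ evaluations and gives

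$$\|z-Tz\|\le KDN^{-1+K\varphi(\mu)}+K_B\,\xi_N.$$

(II) Let $X$ be uniformly convex and $\mu_n\to0$. For each $\varepsilon>0$ and all large $N$, the algorithm with suitable parameters uses at most $N$ evaluations and gives

$$\|z-Tz\|\le K_{X,\varepsilon,B}\,(DN^{-1+\varepsilon}+\xi_N).$$

If $\xi_n\equiv0$, a single method that does not know $\{\mu_n\}$ gives $\|z-Tz\|\le N^{-1+o(1)}$.

**Proof.** There are four steps. The first two concern one compression of a loop of size $d$, under the assumption $\mu_p\le1/Q$. Put $\delta=d+Q^2\xi_p$. If $\delta=0$, all the points involved are the same fixed point, so we assume $\delta>0$.

**Step 1.** We show that

$$\|T^nb_i-b_{i+n}\|\le\frac{\delta}{4M}\quad\text{whenever } i\ge t+p,\ \ n\ge p,\ \ i+n\le t+\Lambda-p.\tag{2.4}$$

In case (II) this is claimed for $M=2$ and for $Q$ sufficiently large in terms of $X$.

For $i\ge p$, the family $\mathcal C_i$ has diameter at most $2(1+\mu_p)d+\xi_p\le3\delta$. Hence $0\le V_i\le9\delta^2$, and telescoping gives $V_t-V_{t+\Lambda}\le9\delta^2/Q$.

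Put $\theta=30\delta^2/Q$. If $\|u-v\|\le3\delta$ and $n\ge p$, then

$$\|T^nu-T^nv\|\le\|u-v\|+4\delta/Q,\qquad \|T^nu-T^nv\|^2\le\|u-v\|^2+\theta.\tag{2.5}$$

Since $T^n\mathcal C_i=\mathcal C_{i+n}$, we get $V_{i+n}\le V_i+\theta$ for all $i,n\ge p$. For $i,n$ as in (2.4), it follows that

$$V_i-V_{i+n}\le V_t-V_{t+\Lambda}+2\theta\le69\delta^2/Q.\tag{2.6}$$

In a Hilbert space, the variance identity and (2.5) give

$$\|T^nb_i-b_{i+n}\|^2+V_{i+n}=\operatorname{av}_{w\in\mathcal C_i}\|T^nb_i-T^nw\|^2\le V_i+\theta.$$

Thus $\|T^nb_i-b_{i+n}\|\le10\delta/\sqrt Q\le\delta/(4M)$.

In case (II), rescale so that $\delta=1$ and apply Lemma 1.1 to $T^n$ on the convex hull of $\mathcal C_i$, with $\eta=1/8$. By (2.5) and (2.6), its hypotheses hold once $138/Q\le\kappa$.

**Step 2.** We show that the compressed loop has size

$$d'\le\Big(1+\frac5Q\Big)\frac{d+Q^2\xi_p}{M}.\tag{2.7}$$

Because the loop is closed,

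$$b_{i+1}-b_i=\frac1{hm}\sum_{a=0}^{h-1}\big(T^i(T^mu_a)-T^iu_{a+1}\big).$$

Therefore

$$\|b_{i+1}-b_i\|\le(1+1/Q)\,\delta/m,\qquad i\ge p.\tag{2.8}$$

For $0\le a<Q$ and $0\le l\le s$, the indices $i=i_0-as$ and $n=p+as+l$ satisfy the conditions in (2.4). So $T^lu'_a$ is within $\delta/(4M)$ of $b_{i_0+p+l}$. By (2.8), the set of all these points $T^lu'_a$ has diameter at most

$$\frac{\delta}{2M}+\Big(1+\frac1Q\Big)\frac\delta M\le\frac{2\delta}M.$$

For $a<Q-1$, the points $T^su'_a$ and $u'_{a+1}$ are the images of $b_{i_0-as}$ and $b_{i_0-(a+1)s}$ under the same power $T^{p+(a+1)s}$. Hence

$$\|T^su'_a-u'_{a+1}\|\le\Big(1+\frac1Q\Big)^2\frac\delta M+\xi_p\le\Big(1+\frac4Q\Big)\frac\delta M.$$

The remaining jump, from $T^su'_{Q-1}$ to $u'_0$, is at most $2\delta/M$ by the diameter bound. Averaging the $Q$ jumps proves (2.7).

**Step 3.** We count the evaluations and combine the compressions.

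By (2.3), each of the lists $k_1,\dots,k_j$ and $k_j,\dots,k_J$ contains every integer from $1$ to $k_j$. The sum of each list therefore exceeds its length by at least $k_j(k_j-1)/2$. Consequently, for every $r>0$,

$$M_j^r\le K_r2^{-j}s_j,\qquad M_j^r\,s_{j-1}\le K_r2^{j-J}L.\tag{2.9}$$

The loop entering compression $j$ has at most $4Q_j$ points. By (2.9), the total number of evaluations is at most

$$L+20\gamma^3\sum_{j=1}^J\big(M_j^6s_{j-1}+L/j^2\big)\le K_0\gamma^3L,$$

where $K_0$ is absolute. In Step 4 we choose the $k_j$ so that $L$ is the largest power of two with $K_0\gamma^3L\le N$.

By (2.9), $j^2M_j^6\le K(\log_2L)^2L^{1/4}$. Hence $L$ and all the $p_j$ are at least $\sqrt N$ when $N$ is large in terms of $\gamma$.

Assume that $\mu_{\lceil\sqrt N\rceil}\le1/Q_j$ for all $j$, and put $\pi_j=\prod_{i\le j}(1+5/Q_i)\le(4/3)^j$. Comparison with the fixed point shows that the initial loop has size at most $4D+2\xi_L$. The last loop has step one, so (2.1) and (2.7) give

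$$\tfrac12\|z-Tz\|\le\frac{\pi_J}{L}(4D+2\xi_L)+\sum_{j=1}^J\frac{\pi_jQ_j^2}{s_j}\,\xi_{p_j}.$$

Let $b=\log_2B$. For $p\le N$ we have $\xi_p\le B(N/p)^b\xi_N$, and $N/p_j\le2K_0\gamma^3j^2M_j^6$. By (2.9) with $r=4+6b$, the $j$-th term of the sum is at most $K_{B,\gamma}(2/3)^jj^{2b}\xi_N$. Since $\pi_J\le L$, we obtain

$$\|z-Tz\|\le K\gamma^3\pi_J\frac DN+K_{B,\gamma}\,\xi_N.\tag{2.10}$$

**Step 4.** We choose the parameters.

For (I), let $\gamma=1600$, and let $k$ be the largest integer with $1600\cdot4^k\le1/\mu$. Then $k\ge1$ and $k\ge c\log(1/\mu)$. Take the longest list of the form $k_j=\min\{k,j,J+1-j\}$, $1\le j\le J$, whose sum is at most $\log_2L$. The shortfall is at most the largest term of the list. If it is positive, duplicate in place one term equal to it.

The resulting list satisfies (2.3), has sum $\log_2L$, and contains each value below $k$ at most three times. Also $\mu\le1/Q_j$ for all $j$.

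The terms with $k_j<k$ contribute less than $1$ to $\sum5/Q_j$. There are at most $(\log_2N)/k$ other terms, and each contributes at most $20\mu$. Hence $\pi_J\le3N^{K\varphi(\mu)}$, and (2.10) proves (I).

For (II), take all $k_j=1$. Choose $\gamma$ so large that Step 1 applies with $Q=4\gamma$ and $1+5/(4\gamma)\le2^\varepsilon$. Then $\pi_J\le N^\varepsilon$, and (2.10) applies for all large $N$.

For the last assertion, run this algorithm for every integer $\gamma\in[1600,\log N]$ with the budget $\lfloor N/\log N\rfloor-1$. Evaluate $T$ at each output, and return the output with the smallest residual. Each fixed $\gamma$ is included for large $N$, so the residual is $O((N/\log N)^{-1+\varepsilon})$ for every $\varepsilon>0$. ∎

Neither term in Theorem 2.1(I) can be dropped, and $\varphi$ has the right order. Recall the definition (1.3) of $r_N$.

**Theorem 2.2.** For every $N\ge1$, the following hold.

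(I) If $0<\mu\le\min\{\mu_N,1/4\}$, then $r_N\ge cN^{-1+c\varphi(\mu)}$.

(II) $r_N\ge c\,(1/N+\xi_{7N})$.

**Proof.** (I) Fix $0<\alpha\le1/4$, and put $\beta=1/(1+\alpha)$ and $\omega=\alpha\log(1/\alpha)$. Constants in $O(\cdot)$ are absolute. Let $W=\ell_2\times[1,\infty)$ carry the length metric given by

$$h^{-2\alpha}\|dx\|^2+dh^2.$$

By Lemma 1.3(b), $W$ is a Hadamard space. We shall transfer the contraction of Lemma 1.2 to a subset of $W\times\ell_2$, and from there to a Hilbert space.

**Step 1.** We construct a separable Hilbert space $\mathcal K$ and $(1+O(\omega))$-Lipschitz mappings $E_0:W\to\mathcal K$ and $P_0:\mathcal K\to W$ with $P_0E_0=I$.

Choose $c_\beta$ so that $v^\beta=c_\beta\int_0^\infty(1-e^{-\tau v})\tau^{-1-\beta}d\tau$ for $v\ge0$. Write $u=h^{2/\beta}$. With $G$ from Lemma 1.3(d), let $\Phi(x,h)$ be the function

$$\tau\mapsto e^{-\tau u/2}G(\sqrt\tau x)-e^{-\tau/2}G(0)$$

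in the vector-valued space $L^2(\frac12c_\beta\tau^{-1-\beta}d\tau)$. For two points of $W$, put $\ell=\|x-x'\|$ and $\bar u=(u+u')/2$. Integration gives

$$\|\Phi(x,h)-\Phi(x',h')\|^2=(\ell^2+\bar u)^\beta-\tfrac12(u^\beta+u'^\beta).\tag{2.11}$$

Since $\Phi(0,1)=0$, this also proves square integrability. Define $E_0(x,h)=(\Phi(x,h),h-1)$ in $\mathcal K=L^2\oplus\mathbb R$.

As $(x',h')\to(x,h)$, the right side of (2.11) equals

$$\beta h^{-2\alpha}\ell^2+\tfrac\alpha2(h-h')^2+o\big(\ell^2+(h-h')^2\big).$$

Since $W$ is a length space, $E_0$ is $\sqrt{1+\alpha/2}$-Lipschitz.

For the reverse estimate, put

$$w=(\ell^2+\bar u)^{\beta/2},\qquad \Delta^2=\ell^2w^{-2\alpha}+(h-h')^2.$$

By concavity, (2.11) is at least $(\ell^2+\bar u)^\beta-\bar u^\beta\ge\beta\ell^2w^{-2\alpha}$. Hence

$$\|E_0(x,h)-E_0(x',h')\|\ge\sqrt\beta\,\Delta.$$

If $\ell^2\ge\bar u$, then $w\le\sqrt2\,\ell w^{-\alpha}\le\sqrt2\Delta$. Otherwise $w\le\sqrt2\max\{h,h'\}\le\sqrt2(\min\{h,h'\}+\Delta)$. In both cases,

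$$\min\{h,h'\}+\alpha\Delta\ge\alpha w/2.$$

Join the two points by raising each through the height $\alpha\Delta$ and taking the straight segment between the raised points. This segment stays at height at least $\alpha w/2$, so the whole path has length at most

$$\big(2\alpha+(2/\alpha)^\alpha\big)\Delta=(1+O(\omega))\Delta.$$

Thus $E_0^{-1}$ is $(1+O(\omega))$-Lipschitz on $E_0(W)$. Lemma 1.3(c) extends it to $P_0$.

**Step 2.** Give $W\times\ell_2$ the Euclidean product metric. We construct a $(1+O(\omega))$-Lipschitz retraction $\Pi$ of this space onto

$$Z=\{(x,h,y):h=1+\alpha\|y\|\}.$$

Take $R$ and $\rho$ from Lemma 1.3(a). Let $g_0=I$, and for $\tau>0$ let

$$g_\tau(y)=\begin{cases}\tau R\big(y/(\rho\tau)\big),&\|y\|\le\rho\tau,\\ y-(\rho-1)\tau\,y/\|y\|,&\|y\|\ge\rho\tau.\end{cases}$$

The formulas agree when $\|y\|=\rho\tau$. Each is nonexpansive in $y$ on its region, the second being the identity minus the projection onto the ball of radius $(\rho-1)\tau$. Each is $(\rho+1)$-Lipschitz in $\tau$ on its region. Splitting line segments at the common boundary shows that both bounds hold globally. Moreover,

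$$\|g_\tau(y)\|\ge\max\{\tau,\|y\|/\rho\}\ge\frac{\tau+\|y\|}{\rho+1}.\tag{2.12}$$

Define $\Pi(x,h,y)=(x,h^*,y^*)$, where

$$\tau=\alpha\big|h-1-\alpha\|y\|\big|,\qquad y^*=g_\tau(y),\qquad h^*=1+\alpha\|y^*\|.$$

This is a retraction onto $Z$, and $(h,y)\mapsto(h^*,y^*)$ is $(1+O(\alpha))$-Lipschitz. By (2.12),

$$h\le1+(\|y\|+\tau)/\alpha\le(\rho+1)\alpha^{-2}h^*.$$

So $(h^*)^{-\alpha}\le(1+O(\omega))h^{-\alpha}$. Hence $\Pi$ increases the length of any path by a factor of at most $1+O(\omega)$.

**Step 3.** We construct the mapping $T$.

Identify $\mathcal K\oplus\ell_2$ with $\ell_2$. Let $E$ be the restriction of $E_0\times I$ to $Z$, and let $P=\Pi\circ(P_0\times I)$. Then $PE=I$. The numbers $\operatorname{Lip}P$ and $\operatorname{Lip}E\cdot\operatorname{Lip}P$ are at most $1+K\omega$. Take $\alpha=c\varphi(\mu)$, with $c$ so small that $K\omega\le\mu$.

Let $\lambda=1-1/(2N)$. For a $\lambda$-contraction $U$ of $\ell_2$, define

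$$\widetilde U(x,h,y)=\big(Ux,\ 1+\lambda(h-1),\ -\lambda y\big),\qquad T=E\widetilde UP.$$

The mapping $\widetilde U$ preserves $Z$. Since $1+\lambda(h-1)\ge\lambda h$, it is $\lambda^{1-\alpha}$-Lipschitz. As $T^n=E\widetilde U^nP$, we have

$$\operatorname{Lip}T^n\le(1+\mu)\lambda^{n/2}.$$

This is at most $1+\mu_n$ for $n\le N$, and at most $\frac54e^{-1/4}<1$ for $n>N$. Thus $T$ satisfies (1.2).

**Step 4.** We bound the residual from below.

The mappings $E$ and $P$ do not depend on $U$, and an evaluation of $T$ uses one evaluation of $U$. So a method for $T$ with output $z$ gives a method for $U$, whose output is the first coordinate of $Pz=(x,h,y)$. Lemma 1.2, scaled by $N$, gives a contraction $U$ with fixed point $q$ such that $\|q\|=N$ and $\|x-Ux\|\ge1/4$.

We claim that the distance from $Pz$ to $\widetilde UPz$ is at least $1/12$. If $\|y\|\ge1$, this follows from the last coordinate. Otherwise $h\le2$. A path between the two points then either reaches height $3$ and has length at least $1$, or stays below that height and has length at least $3^{-\alpha}/4$. This proves the claim.

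Since $PTz=\widetilde UPz$ and $\operatorname{Lip}P\le5/4$, we get $\|z-Tz\|\ge1/15$. On the other hand, $T$ fixes $E(q,1,0)$, and by (2.11),

$$\|E(q,1,0)\|^2=(N^2+1)^\beta-1\le N^{2\beta}.$$

Scaling by $N^{-\beta}$ gives $r_N\ge N^{-\beta}/15\ge N^{-1+\alpha/2}/15$. This proves (I).

(II) Lemma 1.2 gives $r_N\ge1/(4N)$, so assume that $\epsilon=\xi_{7N}/2>0$. For $U,q$ as in that lemma, put $U_1=P_{\mathbb B}U$ and

$$\psi(x)=\min\{1,\max\{0,4\|x-q\|-1\}\}.$$

On $\ell_2\oplus\ell_2$ define

$$T(x,y)=\big(U_1x,\ -\epsilon\psi(x)R(y/\epsilon)\big).\tag{2.13}$$

This mapping is continuous and has the unique fixed point $(q,0)$. All its powers are nonexpansive up to the additive error $2\epsilon$. For $n\ge7N$ we have $\|U_1^{n-1}x-q\|\le2\lambda^{n-2}\le1/4$, so $T^n(x,y)=(U_1^nx,0)$ is nonexpansive. Thus (1.2) holds.

Given a method, answer its requests by (2.13) with $\psi$ replaced by $1$. This defines a method for $U$, to which we apply Lemma 1.2. For the resulting $U$ we have $\psi=1$ at every evaluation point and at the output. The answers are therefore the true values of $T$.

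Finally, $R(-Rv)=-Rv$ implies $2=\|Rv-R(-Rv)\|\le\rho\|v+Rv\|$ for every $v$. The residual at the output is therefore at least $2\epsilon/\rho$. ∎

**Corollary 2.3.**

(I) The bound $r_N=O(1/N)$ holds if and only if

$$\mu_n=O\Big(\frac{\log\log n}{\log n}\Big)\quad\text{and}\quad \xi_n=O\Big(\frac1n\Big).\tag{2.14}$$

(II) For uniformly $(1+\mu)$-Lipschitzian mappings with $0<\mu\le10^{-4}$, and for $N\ge K$,

$$cN^{-1+c\varphi(\mu)}\le r_N\le KN^{-1+K\varphi(\mu)}.$$

(III) For asymptotically nonexpansive mappings in the intermediate sense with $\xi_n\le B\xi_{2n}$, the exact order of $r_N$ is $1/N+\xi_N$.

**Proof.** Parts (II) and (III) follow directly from the two theorems, taking $\mu=1/N$ in Theorem 2.1 for (III).

If (2.14) holds, apply Theorem 2.1(I) with $\xi_n$ enlarged to a multiple of $1/n$ and with $\mu$ a suitable multiple of $\log\log N/\log N$. Then $\varphi(\mu)\log N$ is bounded, so $r_N=O(1/N)$.

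Conversely, let $r_N=O(1/N)$. Theorem 2.2(II) and monotonicity give $\xi_n=O(1/n)$. Theorem 2.2(I) gives $\mu_n\to0$ and $\varphi(\mu_n)=O(1/\log n)$, where we set $\varphi(0)=0$. For each large $n$, either $\mu_n\le1/\log n$, or $\mu_n=\varphi(\mu_n)\log(1/\mu_n)\le\varphi(\mu_n)\log\log n$. This proves (2.14). ∎

We return to the *SCFP* (1.1). Since the mappings need not be Lipschitzian, a method now returns a pair $(z,w)\in H_1\times H_2$, with residual

$$\operatorname{res}(z,w)=\|z-Sz\|+\|Az-w\|+\|w-Tw\|.$$

We count the evaluations of $S$ and $T$ together.

**Theorem 2.4.** Consider problems (1.1) with $\|A\|\le1$ and with a solution $q$ of norm at most $1$. Put $\nu_n=\mu_n+\xi_n$.

(I) Let $1\le m\le N/4$ and $\nu_m\le1$. There is a method with $N$ evaluations such that, whenever $S$ and $T$ satisfy the quasi form of (1.2),

$$\operatorname{res}(z,w)\le36\sqrt{m/N+\nu_m}.$$

(II) Let $\nu_N\le1/2$, $H_1=\ell_2\oplus\mathbb R$, $H_2=\mathbb R$, $A(x,t)=t$ and $T=0$. For every method with $N$ evaluations, there is such a problem in which $S$ is uniformly Lipschitzian, satisfies (1.2), and

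$$\operatorname{res}(z,w)\ge\sqrt{\nu_N/2}.$$

In particular, if $\nu_n$ has order $(\log n)^{-a}$ with $a>0$, then the optimal worst-case residual over Hilbert spaces has order $(\log N)^{-a/2}$.

**Proof.** (I) We use a simultaneous version of the iteration in [3], with fixed exponents. Let $x_0=0$ and

$$G_k=\sum_{n=m}^{m+1}\big[(I-S^n)x_k+A^*(I-T^n)Ax_k\big],\qquad x_{k+1}=P_{\mathbb B}(x_k-\tfrac18G_k).$$

Let $\Sigma_k$ be the sum of $\|(I-S^n)x_k\|^2+\|(I-T^n)Ax_k\|^2$ over $n=m,m+1$.

Since $\|x_k-q\|\le2$, we have $\|S^nx_k-q\|^2\le\|x_k-q\|^2+12\nu_m$ for these $n$. The same holds for $T$, $Ax_k$ and $Aq$. Expanding the squares gives $2\langle G_k,x_k-q\rangle\ge\Sigma_k-48\nu_m$. Also $\|G_k\|^2\le4\Sigma_k$. Hence

$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-\Sigma_k/16+6\nu_m.$$

The budget allows $\lfloor N/(4m)\rfloor\ge N/(8m)$ steps. The smallest $\Sigma_k$ among them is at most $128m/N+96\nu_m$. For this $k$, return $z=S^mx_k$ and $w=T^mAx_k$. The triangle and Cauchy–Schwarz inequalities give $\operatorname{res}(z,w)\le\sqrt{10\Sigma_k}$.

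(II) Put $\epsilon^2=\nu_N/2$. For $U,q$ as in Lemma 1.2, let

$$S(x,t)=\big(Ux,\ \epsilon\min\{1,2\|x-q\|\}\big).$$

Then $(q,0)$ solves (1.1). With $d=\|U^{n-1}x-U^{n-1}x'\|$, we have

$$\|S^n(x,t)-S^n(x',t')\|\le\sqrt{d^2+\epsilon^2\min\{1,2d\}^2}\le d+\epsilon^2\min\{1,2d\}.\tag{2.15}$$

The right side is at most $(1+\mu_N)d+\xi_N$, which gives (1.2) for $n\le N$. It is also at most $\frac32\lambda^{n-1}\|x-x'\|$. So $S$ is uniformly Lipschitzian, and $S^n$ is nonexpansive for $n>N$.

As in the proof of Theorem 2.2(II), choose $U$ so that the second coordinate of $S$ equals $\epsilon$ at all evaluation points and at the output $z=(x,t)$. Then

$$\operatorname{res}(z,w)\ge|t-\epsilon|+|t-w|+|w|\ge\epsilon.$$

The last assertion follows by taking $m=\lceil\sqrt N\rceil$ in (I). ∎

**Remark 2.5.** The lower bound $c\sqrt{\nu_N}$, for $0<\nu_N\le1/2$, also holds for a single mapping satisfying only the quasi form of (1.2). Take (2.13) with $\epsilon^2=\nu_N/2$. Since $\psi(x)\le\min\{1,2\|x-q\|\}$, the estimate (2.15) applies to distances from the fixed point $(q,0)$. Thus, for $\xi_n=0$ and $\mu_n$ of order $1/\log n$, the optimal residual has order $1/N$ for one asymptotically nonexpansive mapping, but order $(\log N)^{-1/2}$ for the quasi class and for the *SCFP*.

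**Remark 2.6.** Suppose that (1.2) holds with summable sequences that need not be monotone. For each $n\ge2$, some $i<n$ satisfies $\mu_i+\mu_{n-i}+\xi_i+\xi_{n-i}=O(1/n)$. Writing $T^n=T^iT^{n-i}$ shows that both sequences can be replaced by a multiple of $1/n$. In Hilbert spaces, Theorem 2.1 therefore gives $O(1/N)$ under the summability hypothesis of [4,12], in place of $O(N^{-1/4})$. The constants have not been optimized. All our bounds concern residuals, since by Lemma 1.2 the distance to $F(T)$ has no uniform rate even for nonexpansive mappings.

## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal., 16 (2009), 587–600.

[2] A. Moudafi, A note on the split common fixed point problem for quasi-nonexpansive operators, Nonlinear Anal., 74 (2011), 4083–4087.

[3] Z. Ma, Y. Zhao, The split common fixed point problem for asymptotically quasi-nonexpansive mappings in the intermediate sense, 2013.

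[4] J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, Bull. Austral. Math. Soc., 43 (1991), 153–159.

[5] K. Goebel, W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc., 35 (1972), 171–174.

[6] R. E. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math., 65 (1993), 169–179.

[7] K. Goebel, W. A. Kirk, A fixed point theorem for transformations whose iterates have uniform Lipschitz constant, Studia Math., 47 (1973), 135–140.

[8] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim., 27 (2017), 640–660.

[9] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett., 15 (2021), 405–418.

[10] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

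[11] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698.

[12] U. Kohlenbach, L. Leuştean, Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces, J. Eur. Math. Soc., 12 (2010), 71–92.

[13] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A, 280 (1975), 1511–1514.

[14] R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math., 38 (1981), 304–314.

[15] P. Tukia, A quasiconformal group not isomorphic to a Möbius group, Ann. Acad. Sci. Fenn. Ser. A I Math., 6 (1981), 149–160.

[16] M. Romney, V. Vellis, Bi-Lipschitz embedding of the generalized Grushin plane in Euclidean spaces, Math. Res. Lett., 24 (2017), 1177–1203.

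[17] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math., 20 (1975), 326–350.

[18] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc., 88 (1983), 439–445.

[19] S. B. Alexander, R. L. Bishop, Warped products of Hadamard spaces, Manuscripta Math., 96 (1998), 487–505.

[20] U. Lang, V. Schroeder, Kirszbraun's theorem and metric spaces of bounded curvature, Geom. Funct. Anal., 7 (1997), 535–560.

[21] I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc., 44 (1938), 522–536.
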